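# Sharp residual rates for the constant-step damped algorithm with irregular weights for the proximal split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** The damped algorithm for the minimum-norm solution of a consistent proximal split feasibility problem needs no regularity of its weights $\alpha_n$ in order to converge. We determine what irregular weights cost. Suppose that the step size is a constant $\mu$ with $\mu\|A\|^2<2$, that the damping parameters stay away from zero, and that $\alpha_n=O(1/n)$ and $\sum\alpha_n=\infty$. Then the fixed point residual of the $n$th iterate is $O(\sqrt{\log n}/n)$, and it is $O(1/n)$ in finite dimension. The order $\sqrt{\log n}/n$ is attained along a subsequence by a hyperplane and a convex set in $\ell^2$, with weights of bounded variation within any prescribed percentage of $1/(n+1)$. For split equilibrium problems the sharp rate under the same assumptions is only $o(n^{-1/2})$. Both examples are also runs of the self-adaptive algorithm of Zhang and Chen.

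**Keywords:** Proximal split feasibility problem; damped algorithm; minimum-norm solution; asymptotic regularity; lower bound.

**MSC:** 47H09, 47J25, 65K10, 90C25.

## 1 Introduction

Throughout, $A:\mathcal H_1\to\mathcal H_2$ is a bounded linear operator between real Hilbert spaces. Given nonempty closed convex sets $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$, the split feasibility problem [1] asks for a point $x$ with

$$x\in C\quad\text{and}\quad Ax\in Q.\tag{1.1}$$

Given proper lower semicontinuous convex functions $f$ on $\mathcal H_1$ and $g$ on $\mathcal H_2$, the proximal split feasibility problem [2] asks for a point of

$$\Gamma=\{x:\ x\in\arg\min f,\ Ax\in\arg\min g\}.\tag{1.2}$$

Taking indicator functions gives back (1.1).

To reach the solution of (1.1) of least norm, Wang and Xu [3] inserted a factor $1-\alpha_n$ into Byrne's CQ algorithm [4]. Dang and Gao [5] added damping, which leads to

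$$x_{n+1}=(1-\beta_n)x_n+\beta_n\operatorname{proj}_C\big((1-\alpha_n)(x_n-\mu A^*(I-\operatorname{proj}_Q)Ax_n)\big).\tag{1.3}$$

Both papers impose Wittmann's condition [6],

$$\sum_n|\alpha_{n+1}-\alpha_n|<\infty.\tag{1.4}$$

Zhang and Chen [7] combined (1.3) with the self-adaptive step size of Moudafi and Thakur [2]. For fixed $\lambda>0$, their scheme is

$$x_{n+1}=(1-\beta_n)x_n+\beta_n\operatorname{prox}_{\mu_n\lambda f}\big((1-\alpha_n)(x_n-\mu_nA^*(I-\operatorname{prox}_{\lambda g})Ax_n)\big).\tag{1.5}$$

Here $\mu_n=\rho_n(h_n+l_n)/\theta_n^2$ with $0<\rho_n<4$, where

$$h_n=\tfrac12\|(I-\operatorname{prox}_{\lambda g})Ax_n\|^2,\quad l_n=\tfrac12\|(I-\operatorname{prox}_{\mu_n\lambda f})x_n\|^2,\quad \theta_n^2=\|A^*(I-\operatorname{prox}_{\lambda g})Ax_n\|^2+2l_n.$$

The scheme stops if $\theta_n=0$. They state the following theorem, along with an analogue for split equilibrium problems.

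**Theorem 1.1** ([7]). *Let $\Gamma\ne\emptyset$ and suppose that*

- *(i) $\epsilon\le\rho_n\le 4h_n/(h_n+l_n)-\epsilon$ for some $\epsilon>0$;*
- *(ii) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*
- *(iii) $0<\liminf\beta_n(1-\alpha_n)\le\limsup\beta_n(1-\alpha_n)<1$.*

*Then the iterates of (1.5) converge in norm to $\operatorname{proj}_\Gamma0$.*

One advance claimed in [7] is the removal of (1.4). For Halpern's iteration with averaged mappings, the corresponding step was taken in [8, 9]. We ask how far this can be made quantitative: how fast does the fixed point residual tend to zero when only the size of the weights is known?

For particular schedules such as $\alpha_n=2/(n+2)$, Halpern-type iterations have residual $O(1/n)$ [10, 11, 12]. This order is optimal for nonexpansive mappings [13]. Recent work optimizes the schedule [14] or assumes an error bound [15]. For arbitrary weights $\alpha_n=O(1/n)$, one can treat the factor $1-\alpha_n$ as an error. The estimates for inexact Krasnosel'skii–Mann iterations in [16] then give $O(\log n/\sqrt n)$. We know of no earlier bound better than order $n^{-1/2}$ in this generality.

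In this paper we answer the question for a constant step size with $\mu\|A\|^2<2$ and $\inf\beta_n>0$. This covers (1.3). It also covers (1.5) when $AA^*=I$ and $\rho_n\equiv\rho$, because then $\mu_n=\rho/2$. For consistent problems and nonsummable weights $\alpha_n=O(n^{-s})$, $0<s\le1$, the sharp rates are as follows.

| Problem | Residual | Upper bound | Sharpness |
|---|---|---|---|
| (1.2), finite dimension | $O(n^{-s})$ | Theorem 3.1(b) | Section 5 |
| (1.2), Hilbert space | $O(n^{-s}\sqrt{\log n})$ | Theorem 3.1(a) | Theorem 3.2 |
| split equilibrium, Hilbert space | $o(n^{-s/2})$ | Theorem 4.1(a) | Theorem 4.1(b) |

The examples in the last two rows satisfy (1.4) and Xu's condition $\alpha_{n+1}/\alpha_n\to1$ [17]. So discarding (1.4) does not worsen the optimal order, whereas passing to equilibrium problems halves its exponent. If $\limsup\beta_n<1$, these examples also satisfy (i)–(iii), and so they limit every quantitative form of the results of [7]. We prove no upper bound for step sizes that vary with $n$.

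Our upper bound compares earlier iterates with the last one, as in last-iterate analyses of subgradient methods [18]. A logarithm is also necessary there in high dimension, for function values [19]. The difficulty in our lower bound is that the perturbation cannot be chosen freely: it is a scalar multiple of an almost constant vector.

## 2 Preliminaries

A mapping $J$ is firmly nonexpansive if $\langle Jx-Jy,(I-J)x-(I-J)y\rangle\ge0$ for all $x,y$. Proximal mappings have this property. We write $t_+=\max\{t,0\}$ and use two standard facts.

- *Demiclosedness* [20]. If $T$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.
- *Xu's lemma* [17]. If $0\le a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\sigma_n$ with $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\limsup\sigma_n\le0$, then $a_n\to0$.

The following setting serves both Section 3 and Section 4. Let $J$ and $J'$ be firmly nonexpansive on $\mathcal H_1$ and $\mathcal H_2$, respectively. Assume that $\Gamma=\{x:Jx=x,\ J'Ax=Ax\}$ is nonempty, and put $x^*=\operatorname{proj}_\Gamma0$. Fix $\mu>0$ and $L\in[1,2)$ with $\mu\|A\|^2\le L$, and set

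$$B=\mu A^*(I-J')A,\qquad T=J(I-B).$$

Firm nonexpansiveness of $J'$ gives

$$\langle Bx-By,x-y\rangle\ge\mu\|(I-J')Ax-(I-J')Ay\|^2\ge L^{-1}\|Bx-By\|^2.\tag{2.1}$$

Hence $I-B$ and $T$ are nonexpansive, and

$$\|Tx-x^*\|^2\le\|x-x^*\|^2-(2/L-1)\|Bx\|^2-\|x-Bx-Tx\|^2.\tag{2.2}$$

By (2.1) and (2.2), $\operatorname{Fix}T=\Gamma$.

Fix $\beta\in(0,1]$. For $\alpha_n\in[0,1]$ and $\beta_n\in[\beta,1]$, consider

$$p_n=J\big((1-\alpha_n)(x_n-Bx_n)\big),\qquad x_{n+1}=(1-\beta_n)x_n+\beta_np_n,\qquad n\ge1.\tag{2.3}$$

The *residual* is $R_n=\|x_n-Tx_n\|$. Put $M=\max\{\|x_1-x^*\|,\|x^*\|\}$. Since

$$\|x_{n+1}-x^*\|\le(1-\alpha_n\beta_n)\|x_n-x^*\|+\alpha_n\beta_n\|x^*\|,$$

we have $\|x_n-x^*\|\le M$ for all $n$.

Fix integers $1\le m<n$, and call $\{n-m,\dots,n\}$ the *window*. Define

$$D=\|x_{n-m}-x^*\|,\qquad \delta=2M\max_{n-m\le k\le n}\alpha_k,\qquad \omega=\frac Dm+\delta,$$

$$e_k=-\alpha_k(x_k-Bx_k),\qquad v_k=x_k-p_k,\qquad q_k=v_k+e_k.$$

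Then $x_{k+1}=x_k-\beta_kv_k$. In the window, $\|p_k-Tx_k\|\le\|e_k\|\le\delta$, so $|R_k-\|q_k\||\le2\delta$.

The letter $K$ denotes positive constants that depend only on $L$ and $\beta$ and may change from line to line. We put $c_0=1-\sqrt{L/2}$.

**Lemma 2.1.** *For indices in the window the following hold.*

1. *$\|x_k-x^*\|\le m\omega$ and $\sum_{k=n-m}^n\|q_k\|^2\le Km^2\omega^2$.*
2. *If $k<n$ and $\pi_k=\langle Bx_{k+1}-Bx_k,x_{k+1}-x_k\rangle\ge0$, then*
$$\|q_{k+1}\|^2+c_0\pi_k/\beta_k\le\|q_k\|^2+K\delta^2.\tag{2.4}$$
3. *$R_n\le K\sqrt m\,\omega$.*

*Proof.* (1) By (2.2), the point $\tilde x=(1-\beta_k)x_k+\beta_kTx_k$ satisfies

$$\|\tilde x-x^*\|^2\le\|x_k-x^*\|^2-\beta(1/L-1/2)R_k^2.$$

Also $\|x_{k+1}-\tilde x\|\le\delta$. Thus $\|x_k-x^*\|\le D+m\delta=m\omega$, and

$$\beta(1/L-1/2)R_k^2\le\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2+2m\omega\delta+\delta^2.$$

Summing over the window proves (1).

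(2) Write $\Delta$ for the increment from $k$ to $k+1$, and put $b_k=Bx_k$. The mappings $J$ and $I-J$ send $x_k-b_k+e_k$ to $p_k$ and $q_k-b_k$, respectively. Hence $\langle\Delta q-\Delta b,\Delta p\rangle\ge0$. Since $\Delta p=-\beta_kv_k-\Delta v$, this reads

$$\beta_k\langle\Delta q,v_k\rangle+\langle\Delta q,\Delta v\rangle+\pi_k-\langle\Delta b,\Delta v\rangle\le0.$$

Substitute $v=q-e$, put $a=\|\Delta q\|$, and use $\|\Delta b\|\le\sqrt{L\pi_k}$ and $2\langle\Delta q,q_k\rangle=\|q_{k+1}\|^2-\|q_k\|^2-a^2$. We get

$$\tfrac{\beta_k}2(\|q_{k+1}\|^2-\|q_k\|^2)+\tfrac12a^2+\pi_k-a\sqrt{L\pi_k}\le3\delta(a+\sqrt{\pi_k}).$$

Here $a\sqrt{L\pi_k}\le(1-c_0)(\frac12a^2+\pi_k)$, and the right side is at most $\frac{c_0}2(a^2+\pi_k)+9\delta^2/c_0$. This gives (2.4).

(3) By (2.4), $\|q_n\|^2\le\|q_k\|^2+Km\delta^2$. Average over $k$ and use (1). □

The next lemma is a constant-step form of Theorem 1.1. We include the usual argument.

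**Lemma 2.2.** *If $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $x_n\to x^*$.*

*Proof.* Lemma 2.1(3) gives $\limsup R_n\le KM/\sqrt m$ for every $m$, so $R_n\to0$. By (2.2), $Bx_n\to0$. Hence $z_n=(1-\alpha_n)(x_n-Bx_n)$ satisfies $z_n-x_n\to0$. By demiclosedness its weak cluster points lie in $\Gamma$, so $\limsup\langle-x^*,z_n-x^*\rangle\le0$. Now apply Xu's lemma to

$$\|x_{n+1}-x^*\|^2\le(1-\alpha_n\beta_n)\|x_n-x^*\|^2+2\alpha_n\beta_n\langle-x^*,z_n-x^*\rangle.\qquad\square$$

When $J$ and $B$ come from convex functions, the vectors $q_k$ behave almost like subgradients of a single function at the points $x_k$.

**Lemma 2.3.** *Suppose that $B=\nabla\varphi$ with $\varphi$ convex, and that $J=\operatorname{prox}_\Psi$ with $\Psi$ proper, lower semicontinuous and convex. There are real numbers $H_k$ such that, for indices in the window,*

$$H_k-H_{k+1}\ge\beta_k\langle q_k,v_k\rangle-K\delta^2,\tag{2.5}$$

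$$H_k-H_j\le\langle q_k,x_k-x_j\rangle+K(\|q_k\|^2+\delta^2).\tag{2.6}$$

*Proof.* Since $q_k-Bx_k\in\partial\Psi(p_k)$, the function

$$\ell_k(z)=\varphi(x_k)+\langle Bx_k,z-x_k\rangle+\Psi(p_k)+\langle q_k-Bx_k,z-p_k\rangle$$

is an affine minorant of $\varphi+\Psi$ with gradient $q_k$. Put $H_k=\ell_k(x_k)+\|q_k\|^2/c_0$.

Convexity of $\varphi$ and $\Psi$ gives

$$\ell_{k+1}(p_k)\le\varphi(x_k)-\langle Bx_{k+1},v_k\rangle+\Psi(p_k)=\ell_k(p_k)+\pi_k/\beta_k.$$

By (2.4),

$$\langle\Delta q,v_k\rangle=\tfrac12(\|q_{k+1}\|^2-\|q_k\|^2)-\tfrac12\|\Delta q\|^2-\langle\Delta q,e_k\rangle\le K\delta^2.$$

As $x_{k+1}=p_k+(1-\beta_k)v_k=x_k-\beta_kv_k$, these two estimates yield

$$\ell_{k+1}(x_{k+1})\le\ell_k(x_k)-\beta_k\langle q_k,v_k\rangle+\pi_k/\beta_k+K\delta^2.$$

Adding (2.4) divided by $c_0$ proves (2.5).

Because $\nabla\varphi$ is $2$-Lipschitz, $\ell_k(p_j)\le(\varphi+\Psi)(p_j)\le\ell_j(p_j)+\|v_j\|^2$. Therefore

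$$\ell_k(x_j)\le\ell_j(x_j)+\langle q_k-e_j,q_j-e_j\rangle\le\ell_j(x_j)+\|q_j\|^2+\|q_k\|^2+2\delta^2.$$

Since $1/c_0\ge1$, this proves (2.6). □

The last lemma is the source of the lower bound, and its notation is independent of the above. It gives a subgradient flow, driven by a bounded force along one fixed direction, whose speed grows like the square root of the number of time scales.

**Lemma 2.4.** *Let $P\ge1$ be an integer. Let $u$ be a unit vector in a Hilbert space, and let $E\perp u$ be a subspace of dimension $2P+1$. Put $\tau_k=50^{3P-k}$, $\vartheta_0=0$ and $\vartheta_k=\tau_1+\dots+\tau_k$. There are vectors $w_1,\dots,w_P\in\mathbb Ru\oplus E$, numbers $|a_k|\le10$ and affine functions $\ell_k$ with gradients $-w_k$ with the following properties. Let $\psi=\max_{1\le k\le P}\ell_k$ and $v_k=w_k+a_ku$. Let $Y$ be the polygonal path with $Y(0)=0$ and velocity $v_k$ on $[\vartheta_{k-1},\vartheta_k]$. Then*

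1. *$\|w_k\|^2\le k+28$, $\ k\le\|v_k\|^2\le k+76$ and $|\langle v_k,u\rangle|\le8$;*
2. *$\psi(Y(t))=\ell_k(Y(t))\ge t/3$ for $t\in[\vartheta_{k-1},\vartheta_k]$;*
3. *$\psi(0)=0$ and $\psi(tu)\le4t_+$ for all real $t$.*

*Proof.* Let $e_1,\dots,e_{P+1},e_1',\dots,e_P'$ be an orthonormal basis of $E$, and put

$$z_k=\sqrt6\,(e_k+e_{k+1})+e_1'+\dots+e_k'.$$

Then $\langle z_j,z_k\rangle-\min\{j,k\}$ equals $12$, $6$ or $0$ according as $|j-k|$ is $0$, $1$ or at least $2$. Define $w_k=b_ku+z_k$, $v_k=c_ku+z_k$ and $a_k=c_k-b_k$, where $(b_k)_{k\ge1}$ and $(c_k)_{k\ge1}$ have period four and

$$(b_1,b_2,b_3,b_4)=(-2,-4,-3,-1),\qquad(c_1,c_2,c_3,c_4)=(8,4,-8,-4).$$

This gives (1). Put $w_0=0$ and $\Delta_k=w_k-w_{k-1}$. We claim that

$$\langle\Delta_j,v_j\rangle\le-1,\qquad\text{and for }k>j\ge1,\quad \langle\Delta_j,v_k\rangle\le23,\quad\langle w_k-w_j,v_j\rangle\le0.\tag{2.7}$$

The first product equals $-16+13$ for $j=1$ and $-8+7$ for $j\ge2$. The second is at most $16+7$. The third equals $(b_k-b_j)c_j+\langle z_k-z_j,z_j\rangle$. This is at most $4-6$ if $k=j+1$, and at most $12-12$ if $k\ge j+2$.

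Define $\ell_0=0$ and $\ell_k(y)=\ell_{k-1}(y)-\langle\Delta_k,y-Y(\vartheta_{k-1})\rangle$. Let $y=Y(t)$ with $t\in[\vartheta_{j-1},\vartheta_j]$. By (2.7), $\ell_j(y)-\ell_{j-1}(y)\ge t-\vartheta_{j-1}$, and for $1\le i<j$,

$$\ell_i(y)-\ell_{i-1}(y)\ge\tau_i-23\sum_{r>i}\tau_r\ge\tau_i/2.$$

Since $t\le\frac{50}{49}\tau_1$, we obtain $\ell_j(y)\ge\dots\ge\ell_1(y)\ge t/3$. For $k>j$, exchanging the order of summation gives

$$\ell_k(y)-\ell_j(y)=\sum_{i=j+1}^k\langle\Delta_i,Y(\vartheta_{i-1})-y\rangle=(\vartheta_j-t)\langle w_k-w_j,v_j\rangle+\sum_{j<r<k}\tau_r\langle w_k-w_r,v_r\rangle\le0.$$

This proves (2). In particular $\psi(0)=\ell_1(0)=0$, and so $\ell_k(tu)=\ell_k(0)-b_kt\le4t_+$. □

## 3 Main results

In this section (1.2) is consistent, $\mu\|A\|^2\le L$ with $L\in[1,2)$, and $\beta_n\in[\beta,1]$ with $\beta>0$.

**Algorithm 3.1.** *Given $x_1\in\mathcal H_1$ and weights $\alpha_n\in[0,1]$, compute*

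$$x_{n+1}=(1-\beta_n)x_n+\beta_n\operatorname{prox}_{\mu\lambda f}\big((1-\alpha_n)(x_n-\mu A^*(I-\operatorname{prox}_{\lambda g})Ax_n)\big).$$

This is (2.3) with $J=\operatorname{prox}_{\mu\lambda f}$ and $J'=\operatorname{prox}_{\lambda g}$. Lemma 2.3 applies with $\Psi=\mu\lambda f$ and $\varphi=\mu\lambda\,g_\lambda\circ A$, where $g_\lambda$ is the Moreau envelope of $g$.

**Theorem 3.1.** *For all $1\le m<n$, the iterates of Algorithm 3.1 satisfy*

- *(a) $\displaystyle R_n\le KM\Big(\frac1m+\sqrt{\log(m+1)}\max_{n-m\le k\le n}\alpha_k\Big)$;*
- *(b) $\displaystyle R_n\le(Kd)^{8d+4}M\Big(\frac1m+\max_{n-m\le k\le n}\alpha_k\Big)$ if $1\le d=\dim\mathcal H_1<\infty$.*

*In particular, if $\alpha_n=O(n^{-s})$ with $0<s\le1$, then $R_n=O(n^{-s}\sqrt{\log n})$, and $R_n=O(n^{-s})$ in finite dimension.*

*Proof.* The last assertion follows by taking $m=\lfloor n/2\rfloor$. For $n-m\le k<n$, put

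$$t_k=\sum_{i=k}^{n-1}\beta_i,\qquad y_k=\frac{x_k-x_n}{t_k},\qquad S_k=\frac1{t_k}\sum_{i=k}^{n-1}\beta_i\|v_i\|^2,\qquad E_k=\frac{H_k-H_n}{t_k}.$$

Note that $\beta(n-k)\le t_k\le n-k$. Since $y_k$ is the weighted mean of the $v_i$, we have $\|y_k\|^2\le S_k$. Summing (2.5) gives

$$E_k\ge S_k-\delta\sqrt{S_k}-K\delta^2\ge\tfrac34S_k-K\delta^2.\tag{3.1}$$

By (2.4), $\|q_n\|^2\le2\|v_i\|^2+K(n-i)\delta^2$ for $k\le i<n$. Hence

$$\|q_n\|^2\le2S_k+Kt_k\delta^2.\tag{3.2}$$

Next, take $j=n$ in (2.6), multiply by $\beta_k$, and sum over $n-m\le k\le n-m/2$. We use the identity

$$2\beta_k\langle v_k,x_k-x_n\rangle=\|x_k-x_n\|^2-\|x_{k+1}-x_n\|^2+\beta_k^2\|v_k\|^2.$$

Together with Lemma 2.1(1), it shows that $\sum\beta_k(H_k-H_n)\le Km^2\omega^2$. The sum has at least $m/2$ terms, and $t_k\ge\beta m/2$ in each. So the window contains an index $k_0$ with

$$k_0\le n-m/2\quad\text{and}\quad E_{k_0}\le K\omega^2.\tag{3.3}$$

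(a) By (3.1), we can fix $K_1=K_1(L,\beta)$ such that

$$W_k:=E_k-\tfrac12\|y_k\|^2+K_1\delta^2\ge\tfrac14S_k\ge\tfrac14\|y_k\|^2.$$

We show that $W_k$ is almost monotone, in the spirit of Weiss's monotonicity formula [21]. For $k\le n-2$,

$$t_{k+1}(E_{k+1}-E_k)=\beta_kE_k-(H_k-H_{k+1}),\qquad t_{k+1}(y_{k+1}-y_k)=\beta_k(y_k-v_k).$$

Estimate $E_k$ by (2.6) and $H_k-H_{k+1}$ by (2.5), and use $\|y_{k+1}\|^2\ge\|y_k\|^2+2\langle y_k,y_{k+1}-y_k\rangle$. This gives

$$\begin{aligned}t_{k+1}(W_{k+1}-W_k)&\le\beta_k\langle q_k-y_k,y_k-v_k\rangle+\frac{K\|q_k\|^2}{t_k}+K\delta^2\\&\le-\frac\beta2\|v_k-y_k\|^2+\frac K{t_k}\big(\|v_k-y_k\|^2+\|y_k\|^2\big)+K\delta^2.\end{aligned}$$

There is an integer $j_0=j_0(L,\beta)\ge2$ such that the total coefficient of $\|v_k-y_k\|^2$ is negative whenever $n-k\ge j_0$. For such $k$,

$$W_{k+1}\le\Big(1+\frac K{(n-k)^2}\Big)W_k+\frac{K\delta^2}{n-k}.$$

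If $m\ge2j_0$, iterate this from $k_0$ to $n-j_0$. The product of the factors is bounded, so (3.3) yields

$$W_{n-j_0}\le K\big(\omega^2+\delta^2\log(m+1)\big).$$

By (3.2), $\|q_n\|^2\le8W_{n-j_0}+K\delta^2$, and (a) follows. If $m<2j_0$, use Lemma 2.1(3) instead.

(b) By Lemma 2.1(3) we may assume $\omega>0$. Let $G=K_2d^2$, where $K_2=K_2(L,\beta)$ is sufficiently large. It suffices to refute the assumption $\|q_n\|>G^{4d+2}\omega$. We do so by producing too many almost mutually obtuse vectors.

Call the numbers $G^i\omega$, $1\le i\le4d+1$, *levels*. For a level $\Lambda$, let $k<n$ be the largest index in the window with $E_k\le\Lambda^2$. It exists by (3.3). By (3.1),

$$\|y_k\|\le\sqrt{S_k}\le\Lambda+K\omega.$$

Since $\|q_n\|>G\Lambda$, (3.2) gives $t_k\ge\Lambda^2/\omega^2>1$. Thus $k+1<n$, and $E_{k+1}>\Lambda^2$ by maximality.

Now $H_k-H_{k+1}=t_kE_k-t_{k+1}E_{k+1}\le\beta_k\Lambda^2$, so (2.5) gives $\|q_k\|\le\Lambda+K\omega$. It also gives $H_k-H_{k+1}\ge-K\omega^2$, whence $t_kE_k\ge(t_k-1)\Lambda^2-K\omega^2$. Using $\Lambda^2/t_k\le\omega^2$, and then (2.6) with $j=n$, we find

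$$E_k\ge\Lambda^2-K\omega^2,\qquad\langle q_k,y_k\rangle\ge\Lambda^2-K\omega^2.$$

Consequently,

$$\|q_k\|\ge\Lambda/2,\qquad\|q_k-y_k\|^2\le K\Lambda\omega,\qquad\langle q_k,y_k\rangle-E_k\le K\Lambda\omega.\tag{3.4}$$

Let $\Lambda'>\Lambda$ be another level, with index $k'\ge k$. Applying (2.6) to the pair $(k',k)$ gives

$$t_k\langle q_{k'},y_k\rangle\le t_kE_k+t_{k'}\big(\langle q_{k'},y_{k'}\rangle-E_{k'}\big)+K\Lambda'^2.$$

Since $t_k\ge t_{k'}\ge\Lambda'^2/\omega^2$, we get $\langle q_{k'},y_k\rangle\le\Lambda^2+K\Lambda'\omega$. By (3.4),

$$\frac{\langle q_{k'},q_k\rangle}{\|q_{k'}\|\,\|q_k\|}\le K\Big(\frac\Lambda{\Lambda'}+\sqrt{\frac\omega\Lambda}\Big)\le\frac K{\sqrt G}\le\frac1{2d}.$$

We thus have $N=4d+1$ unit vectors whose Gram matrix $(\gamma_{ij})$ has off-diagonal entries at most $1/(2d)$. A standard bound for spherical codes [22] excludes this. Indeed, the matrix is positive semidefinite of rank at most $d$, so $\sum\gamma_{ij}\ge0$ and $\sum\gamma_{ij}^2\ge N^2/d$. Hence

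$$\frac{N^2}{2d}\le\sum_{i,j}(\gamma_{ij}+1)\Big(\gamma_{ij}-\frac1{2d}\Big)\le2N,$$

which contradicts $N>4d$. □

We turn to the lower bound.

**Definition 3.1.** A *schedule of exponent* $s\in(0,1]$ is a nonincreasing sequence $\{\bar\alpha_n\}\subset(0,1)$ such that $n^s\bar\alpha_n$ has a finite positive limit. For $0<\eta<1$, an *$\eta$-perturbation* of it is a sequence $\{\alpha_n\}\subset(0,1)$ with

$$|\alpha_n-\bar\alpha_n|\le\eta\bar\alpha_n,\qquad\sum_n|\alpha_{n+1}-\alpha_n|<\infty,\qquad\alpha_{n+1}/\alpha_n\to1.$$

**Theorem 3.2.** *Let $\{\bar\alpha_n\}$ be a schedule of exponent $s$, let $0<\eta<1$, and let $\{\beta_n\}\subset[\beta,1]$. There are an $\eta$-perturbation $\{\alpha_n\}$ and a consistent problem (1.1) in a separable Hilbert space, with $A=I$ and $C$ a hyperplane, such that Algorithm 3.1 with $\mu=1$ and $x_1=0$ satisfies*

$$\limsup_{n\to\infty}\frac{R_n}{\bar\alpha_n\sqrt{\log n}}\ge\frac{\eta\sqrt s}{120}.$$

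*The scheme (1.5) with $\rho_n\equiv2$ generates the same sequence and never stops. If $\limsup\beta_n<1$, then (i)–(iii) hold.*

*Proof.* **Step 1. Reduction to one function.** For a continuous convex $\phi:\ell^2\to[0,\infty)$ that has a zero, consider

$$x_1=0,\qquad p_n=\operatorname{prox}_{\phi^2/2}x_n,\qquad x_{n+1}=(1-\beta_n)x_n+\beta_n(1-\alpha_n)p_n.\tag{3.5}$$

We use the familiar link between proximal steps and projections onto an epigraph; see [23]. In $\ell^2\times\mathbb R\times\mathbb R$, let

$$C=\ell^2\times\{0\}\times\mathbb R,\qquad Q=\operatorname{epi}\phi\times\{1\}.$$

Then $\operatorname{proj}_Q(x,0,t)=(p,\phi(p),1)$ with $p=\operatorname{prox}_{\phi^2/2}x$. So the first component of Algorithm 3.1 follows (3.5), and $R_n\ge\|x_n-p_n\|$.

The iterates stay in $C$, and their last coordinate stays below $1$. Thus $l_n=0$ and $h_n>0$, and $\rho_n=2$ gives $\mu_n=1$. This proves the assertions about (1.5). It remains to construct $\phi$ and $\{\alpha_n\}$.

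Fix a unit vector $u\in\ell^2$ and put $\phi_0(x)=(1-\langle x,u\rangle)_+^2$. Call $\phi$ *admissible* if it is the maximum of $\phi_0$ and finitely many $1$-Lipschitz affine functions, each negative at $u$. Then $u$ is the zero of $\phi$ of least norm, and $\phi=\phi_0$ on an open ball $U$ around $u$. All $x_n$ and $p_n$ lie in the span $\mathcal G$ of $u$ and the gradients of the affine pieces.

We shall enlarge $\phi$ in stages, using the following consequence of the definition of the proximal mapping:

$$\text{if }\phi'\ge\phi\text{ and }\phi'(p_n)=\phi(p_n),\text{ then }\operatorname{prox}_{\phi'^2/2}x_n=p_n.\tag{3.6}$$

Steps 2–4 describe one stage. It starts from an admissible $\phi$ and weights that equal $\bar\alpha_n$ for all large $n$.

**Step 2. Behaviour before the modification.** By Lemma 2.2, $x_n\to u$, and so $p_n\to u$. Put

$$\sigma_n=1-\langle p_n,u\rangle,\qquad\varepsilon_n=2(\sigma_n)_+^3,\qquad\nu_n=1-\langle x_n,u\rangle.$$

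For large $n$ we have $p_n\in U$. Hence $x_n=p_n-\varepsilon_nu$, $\nu_n=\sigma_n+\varepsilon_n$, and

$$\nu_{n+1}=(1-\beta_n)\nu_n+\beta_n\big(\bar\alpha_n+(1-\bar\alpha_n)\sigma_n\big)=\nu_n+\beta_n\big(\bar\alpha_n(1-\sigma_n)-\varepsilon_n\big).$$

The first expression shows that $\nu_{n+1}$ is an increasing function of $\nu_n$.

Let $c=\lim n^s\bar\alpha_n$ and $\nu_n^\gamma=(\gamma cn^{-s}/2)^{1/3}$ for $\gamma>0$. Then $\nu_{n+1}^\gamma-\nu_n^\gamma=o(\bar\alpha_n)$. Fix $\gamma>1$. If $n$ is large and $\nu_n\ge\nu_n^\gamma$, the second expression shows that $\nu_n-\nu_n^\gamma$ decreases in the next step by at least a fixed multiple of $\bar\alpha_n$. Since $\sum\bar\alpha_n=\infty$, the sequence $\nu_n$ falls below $\nu_n^\gamma$, and by monotonicity it stays below. In the same way, for $\gamma<1$ it eventually stays above $\nu_n^\gamma$. Therefore

$$\sigma_n>0\ \text{ for large }n,\qquad\varepsilon_n/\bar\alpha_n\to1.\tag{3.7}$$

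**Step 3. The modification.** Since $\sigma_n\to0$, there are arbitrarily large $N$ such that no $\sigma_n$ with $n\le N$ lies in $(0,\sigma_N)$. Asymptotic notation below refers to $N\to\infty$ along such indices. Put

$$\sigma=\sigma_N,\qquad\varepsilon=2\sigma^3,\qquad\kappa=\eta/20,\qquad z=(1-\sigma)u.$$

Let $P$ be the largest integer with $50^{3P}\le1/\sigma$. By (3.7),

$$P\sim\frac{s\log N}{9\log50}.\tag{3.8}$$

Apply Lemma 2.4 with a subspace $E\perp\mathcal G$, and note that $\vartheta_P\le50^{3P}\le1/\sigma$. Define

$$\chi(x)=\sigma^2-2\sigma\langle x-z,u\rangle+\frac{(\kappa\varepsilon)^2}{\sigma^2}\,\psi\Big(\frac{x-z}{\kappa\varepsilon}\Big),\qquad\phi'=\max\{\phi,\chi\}.$$

The affine pieces of $\chi$ have gradients $-2\sigma(u+\kappa w_k)$, of norm $O(\sigma\sqrt P)=o(1)$. For $x\in\mathcal G$ and $t=\langle x-z,u\rangle$, Lemma 2.4(3) gives

$$\chi(x)\le\sigma^2-2\sigma t+8\kappa\sigma t_+.$$

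This is at most $(\sigma-t)^2=\phi_0(x)$ if $t\le0$, and it is negative if $t\ge\sigma$. Hence $\phi'$ is admissible. By the choice of $N$, we also have $\phi'(p_n)=\phi(p_n)$ for $n\le N$. By (3.6), replacing $\phi$ with $\phi'$ does not alter $x_n$ or $p_n$ for $n\le N$.

Let $a(t)=a_k$ on $[\vartheta_{k-1},\vartheta_k)$ and $a(t)=0$ elsewhere, and put $\tilde a(t)=P^{-1}\int_{t-P}^ta$. Let $t_n=\sum_{i=N}^{n-1}\beta_i$, and let $N'$ be the first index with $t_{N'}\ge\vartheta_P+P$. Redefine

$$\alpha_n=\varepsilon\big(1-\kappa\tilde a(t_n)\big),\qquad N\le n\le N'.$$

Since $N'-N=O(1/\sigma)=o(N)$, we have $\bar\alpha_n=(1+o(1))\varepsilon$ for $N-1\le n\le N'+1$. The function $\tilde a$ is bounded by $10$, is $(20/P)$-Lipschitz, has total variation $O(P)$, and vanishes at $t_N$ and $t_{N'}$. Hence $|\alpha_n-\bar\alpha_n|\le\eta\bar\alpha_n$ on the block for large $N$, and

$$\sum_{n=N-1}^{N'}|\alpha_{n+1}-\alpha_n|=o(1),\qquad\max_{N-1\le n\le N'}\Big|\frac{\alpha_{n+1}}{\alpha_n}-1\Big|=o(1).\tag{3.9}$$

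**Step 4. The new iterates follow the path $Y$.** From now on, $x_n$ and $p_n$ refer to $\phi'$ and the new weights. We have $\|p_n-u\|\le\|x_n-u\|$ and $\|x_{n+1}-u\|\le\|x_n-u\|+\alpha_n$. The weights of the block sum to $O(\sigma^2)$, so $p_n\in U$ throughout the block.

On $U$, the function $\phi'^2/2$ equals $F=\frac12\max\{\phi_0,\chi\}^2$. This function depends only on the component in $\mathcal V=\mathbb Ru\oplus E$. Put $\xi_n=x_n-p_n$ and $\hat x_n=\operatorname{proj}_{\mathcal V}x_n$. Then $\xi_n\in\mathcal V$, and

$$\xi_n\in\partial F(\hat x_n-\xi_n),\qquad\hat x_{n+1}=(1-\alpha_n\beta_n)\hat x_n-\beta_n(1-\alpha_n)\xi_n,\qquad\hat x_N=z-\varepsilon u.\tag{3.10}$$

For $0\le t_n\le\vartheta_P$, put $X_n=z+\kappa\varepsilon Y(t_n)$. By Lemma 2.4(1) and (2), and since $t_n\le1/\sigma$,

$$\chi(X_n)-\phi_0(X_n)\ge(\kappa\varepsilon)^2\Big(\frac{t_n}{3\sigma^2}-64t_n^2\Big)\ge0.$$

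So if $t_n\in[\vartheta_{k-1},\vartheta_k]$, the $k$th piece of $\chi$ is active at $X_n$, and

$$\zeta_n:=-\varrho_n\varepsilon(u+\kappa w_k)\in\partial F(X_n),\qquad\text{where }\varrho_n=\chi(X_n)/\sigma^2.$$

Since $\|X_n-z\|=O(\sigma^2\sqrt P)$ and $\chi(z)=\sigma^2$, we have

$$\|X_n-u\|=O(\sigma),\qquad\varrho_n=1+O(\sigma P),\qquad\|\zeta_n\|=O(\varepsilon\sqrt P).$$

Let $d_n=\hat x_n-X_n$. Monotonicity of $\partial F$ gives

$$\langle\xi_n-\zeta_n,d_n\rangle\ge\langle\xi_n-\zeta_n,\xi_n\rangle\ge\tfrac12\|\xi_n-\zeta_n\|^2-\tfrac12\|\zeta_n\|^2.$$

Thus $\|d_n-\gamma(\xi_n-\zeta_n)\|^2\le\|d_n\|^2+\|\zeta_n\|^2$ for every $\gamma\in[0,1]$. Take $\gamma=\beta_n(1-\alpha_n)/(1-\alpha_n\beta_n)$. As long as $t_{n+1}\le\vartheta_P$, (3.10) gives

$$\|d_{n+1}\|\le(\|d_n\|^2+\|\zeta_n\|^2)^{1/2}+\|r_n\|,\qquad r_n=X_n-X_{n+1}-\alpha_n\beta_nX_n-\beta_n(1-\alpha_n)\zeta_n.$$

Suppose that $[t_n-P,t_{n+1}]$ lies in a single interval $[\vartheta_{k-1},\vartheta_k]$. Then $\alpha_n=\varepsilon(1-\kappa a_k)$ and $X_{n+1}-X_n=\beta_n\kappa\varepsilon(w_k+a_ku)$, so

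$$r_n/\beta_n=\alpha_n(u-X_n)+\big((1-\alpha_n)\varrho_n-1\big)\varepsilon(u+\kappa w_k)=O(\varepsilon\sigma P^{3/2}).$$

There are $O(\vartheta_P)=O(1/\sigma)$ such indices. For each of the remaining $O(P^2)$ indices, $r_n=O(\varepsilon\sqrt P)$. By induction,

$$\|d_n\|\le\Big(\varepsilon^2+\sum_{i=N}^{n-1}\|\zeta_i\|^2\Big)^{1/2}+\sum_{i=N}^{n-1}\|r_i\|=O\big(\varepsilon\,50^{3P/2}\sqrt P\big)=o(\varepsilon\tau_P),$$

because $\tau_P=50^{2P}$.

Let $n_1$ and $n_2$ be the first and last indices with $t_n\in[\vartheta_{P-1},\vartheta_P]$. Then $t_{n_2}-t_{n_1}\ge\tau_P-2$, and therefore

$$\|\hat x_{n_2}-\hat x_{n_1}\|\ge(t_{n_2}-t_{n_1})\big(\kappa\varepsilon\sqrt P-o(\varepsilon)\big).$$

On the other hand, $\|\hat x_{n+1}-\hat x_n\|\le\beta_n(\|\xi_n\|+O(\varepsilon))$ by (3.10). So some $n\in[n_1,n_2)$ has $\|\xi_n\|\ge\kappa\varepsilon\sqrt P-O(\varepsilon)$. By (3.8) and $9\log50<36$, for large $N$ this index satisfies

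$$\|x_n-p_n\|\ge\frac{\eta\sqrt s}{120}\,\bar\alpha_n\sqrt{\log n}.\tag{3.11}$$

**Step 5. Infinitely many stages.** Start from $\phi_0$ and $\{\bar\alpha_n\}$, and repeat the stage. At stage $i$, choose $N$ beyond the previous block and so large that both quantities in (3.9) are at most $2^{-i}$. The resulting weights form an $\eta$-perturbation.

Let $\phi$ be the supremum of the admissible functions obtained. All affine pieces are $1$-Lipschitz and negative at $u$, so $\phi$ is continuous and convex, and $\phi(u)=0$. For each $n$, the points $x_n,p_n$ and the function value at $p_n$ no longer change once $N\ge n$. By (3.6), these points are the iterates (3.5) for $\phi$. Hence (3.11) holds for infinitely many $n$. □

**Remark 3.1.**

- The loss in Theorem 3.2 is caused by the perturbation. In the setting (2.3), the mapping that sends $x_n$ to $p_n$ is $(1-\alpha_n)$-Lipschitz, so
$$\|x_{n+1}-p_{n+1}\|\le(1-\alpha_n\beta_n)\|x_n-p_n\|+2M|\alpha_{n+1}-\alpha_n|.$$
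For $\alpha_n=c/(n+c)$ with $c\beta>1$, induction gives $R_n=O(1/n)$, as in [10]. Changing these weights by one percent can destroy that rate.
- Stopping after the first stage gives a problem in dimension $d=2P+4$, with $M=\sqrt2$, on which $R_n\ge\frac\kappa2\bar\alpha_n\sqrt P$ for some $n$. So the constant in Theorem 3.1(b) cannot be $o(\sqrt d)$. We do not know its true growth.

## 4 Generalization

We now consider the split equilibrium problem of [7, Section 4]. Let $f:C\times C\to\mathbb R$ and $g:Q\times Q\to\mathbb R$ be monotone bifunctions that vanish on the diagonal. Assume that they are upper hemicontinuous in the first variable, and convex and lower semicontinuous in the second. One seeks $x\in C$ with $Ax\in Q$ and

$$f(x,y)\ge0\quad(y\in C),\qquad g(Ax,y)\ge0\quad(y\in Q).\tag{4.1}$$

For $r>0$, the resolvent $T_r^fx$ is the unique $w\in C$ with $f(w,y)+r^{-1}\langle y-w,w-x\rangle\ge0$ for all $y\in C$. It is firmly nonexpansive, and its fixed points are the equilibria of $f$ [24]. The constant-step damped algorithm for (4.1) is (2.3) with $J=T_r^f$ and $J'=T_r^g$. Lemma 2.3 is no longer available, and the rate changes.

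**Theorem 4.1.** *Let $0<s\le1$ and $\{\beta_n\}\subset[\beta,1]$ with $\beta>0$.*

- *(a) If (4.1) is consistent, $\mu\|A\|^2<2$, $\alpha_n=O(n^{-s})$ and $\sum\alpha_n=\infty$, then $R_n=o(n^{-s/2})$.*
- *(b) Let $\{\bar\alpha_n\}$ be a schedule of exponent $s$, let $0<\eta<1$, and let $0<\epsilon_n\to0$. There are an $\eta$-perturbation and a consistent problem (4.1) in a separable Hilbert space, with $A=I$ and $f=0$, such that for $\mu=1$ and $x_1=0$,*
$$\limsup_{n\to\infty}\frac{R_n}{\epsilon_nn^{-s/2}}=\infty.$$
*The self-adaptive rule with $\rho_n\equiv2$ generates the same sequence and never stops.*

*Proof.* (a) Suppose $\alpha_n\le bn^{-s}$. Fix $0<\gamma<1/3$ and take $m=\lceil\gamma n^s\rceil$ in Lemma 2.1(3). Then $D\to0$ by Lemma 2.2, and $\delta\le4bMn^{-s}$ for large $n$. Hence $\limsup n^{s/2}R_n\le KbM\sqrt\gamma$. Let $\gamma\to0$.

(b) We put the weights in resonance with slow rotations. Choose $N_1<N_2<\cdots$ so that $\omega_j:=\sqrt{\bar\alpha_{N_j}}\le2^{-j}$, $\epsilon_n\le4^{-j}$ for $n\ge N_j$, and the blocks defined next are disjoint.

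For a given $j$, write $N=N_j$, $\omega=\omega_j$ and $t_n=\sum_{k=N}^{n-1}\beta_k$. Let $N'$ be the first index with $\omega t_{N'}\ge2\pi\lceil1/\omega\rceil$. Set

$$\alpha_n=\bar\alpha_n(1+\eta\sin\omega t_n),\qquad N\le n<N',$$

and set $\alpha_n=\bar\alpha_n$ outside the blocks. The constants below do not depend on $j$.

We have $N'-N=O(\omega^{-2})=O(N)$. The ratio $\alpha_n/\bar\alpha_n$ changes by at most $\omega$ per step, also at the ends of the block. So the block adds $O(\omega)$ to the total variation, and $\{\alpha_n\}$ is an $\eta$-perturbation.

Regard $C=Q=\ell^2(\mathbb C)$ as a real Hilbert space. Put

$$S=\operatorname{diag}(i\omega_j),\qquad z=(2^{-j})_{j\ge1},\qquad g(x,y)=r^{-1}\langle S(x-z),y-x\rangle.$$

Since $S$ is skew and injective, $g$ is monotone and $\Gamma=\{z\}$. Moreover $Tx=T_r^gx=z+(I+S)^{-1}(x-z)$. Write the $j$th coordinate of $x_n$ as $2^{-j}(1+y_n)$. Then

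$$y_{n+1}=\Big(1-\beta_n+\frac{\beta_n(1-\alpha_n)}{1+i\omega}\Big)y_n-\beta_n\alpha_n,\qquad R_n\ge\frac{2^{-j}\omega|y_n|}{\sqrt{1+\omega^2}}.\tag{4.2}$$

On the $j$th block, the bracket equals $e^{-i\omega\beta_n}+O(\omega^2)$. Multiply by $e^{i\omega t_{n+1}}$ and sum to obtain

$$\Big|\sum_{n=N}^{N'-1}\beta_n\alpha_ne^{i\omega t_{n+1}}\Big|\le O(1)\max_{N\le n\le N'}|y_n|.\tag{4.3}$$

Replacing $t_{n+1}$ by $t_n$ changes this sum by $O(\omega)$. For $k=1,2$, comparison with an integral shows that the partial sums of $\beta_ne^{ik\omega t_n}$ over the block are $O(1/\omega)$. Since $\bar\alpha_n\le\omega^2$ is nonincreasing, Abel summation gives $\sum\beta_n\bar\alpha_ne^{ik\omega t_n}=O(\omega)$. The imaginary part of the sum in (4.3) is therefore

$$\frac\eta2\sum_{n=N}^{N'-1}\beta_n\bar\alpha_n+O(\omega)\ge\frac\eta2\,\bar\alpha_{N'}t_{N'}-O(\omega).$$

For large $j$ this is bounded away from zero, because $t_{N'}\ge\omega^{-2}=1/\bar\alpha_N$ and $N'=O(N)$. So $|y_{n_j}|$ is bounded away from zero for suitable $n_j\in[N,N']$. By (4.2), $R_{n_j}\ge c\,2^{-j}n_j^{-s/2}$ with a fixed $c>0$. Since $\epsilon_{n_j}\le4^{-j}$, the upper limit is infinite.

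Finally, for fixed $n$, (4.2) and $y_1=-1$ show that $y_n\to-1$ as $j\to\infty$. Hence $x_n\ne z$. Thus $h_n>0$ and $l_n=0$, and $\rho_n=2$ gives $\mu_n=1$. □

**Remark 4.1.** The $j$th coordinate alone, rescaled so that $M=1$, is a problem in the plane with $R_{n_j}\ge c\,n_j^{-s/2}$. So neither uniform bound of Theorem 3.1 extends to split equilibrium problems, even in dimension two.

## 5 Numerical result

The blocks in Theorem 3.2 occur too late to be seen in a simulation, so we give two exact computations instead.

First, let $\mathcal H_1=\mathcal H_2=C=\mathbb R$, $Q=\{1\}$, $A=I$, $\mu=1$ and $x_1=0$. Then $R_n=1-x_n$, and

$$R_{n+1}=(1-\beta_n)R_n+\beta_n\alpha_n\ge\beta\alpha_n.$$

Thus the order in Theorem 3.1(b) cannot be improved, even on the line.

Second, Table 1 lists the products $\langle w_k-w_j,v_j\rangle$ from Lemma 2.4. For $k-j\ge2$ they have period four in $k-j$, so the table covers all cases. No entry is positive, which is why a later affine piece never exceeds the current one along the path $Y$.

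| $k-j$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $j$ odd | $-22$ | $-20$ | $-4$ | $-12$ | $-28$ |
| $j$ even | $-2$ | $0$ | $-4$ | $-12$ | $-8$ |

Table 1: The values of $\langle w_k-w_j,v_j\rangle$ for $k>j\ge1$.

## References

[1] Censor, Y., Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms*, **1994**, *8*, 221–239.

[2] Moudafi, A., Thakur, B. S. Solving proximal split feasibility problems without prior knowledge of operator norms. *Optim. Lett.*, **2014**, *8*, 2099–2110.

[3] Wang, F., Xu, H.-K. Approximating curve and strong convergence of the CQ algorithm for the split feasibility problem. *J. Inequal. Appl.*, **2010**, ID 102085.

[4] Byrne, C. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Probl.*, **2002**, *18*, 441–453.

[5] Dang, Y., Gao, Y. The strong convergence of a KM-CQ-like algorithm for a split feasibility problem. *Inverse Probl.*, **2011**, *27*, ID 015007.

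[6] Wittmann, R. Approximation of fixed points of nonexpansive mappings. *Arch. Math.*, **1992**, *58*, 486–491.

[7] Zhang, C., Chen, J. A damped algorithm for minimum-norm solution of the proximal split feasibility problem. *Res. Fixed Point Theory Appl.*, **2020**, ID 2019037.

[8] Chidume, C. E., Chidume, C. O. Iterative approximation of fixed points of nonexpansive mappings. *J. Math. Anal. Appl.*, **2006**, *318*, 288–295.

[9] Suzuki, T. A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings. *Proc. Amer. Math. Soc.*, **2007**, *135*, 99–106.

[10] Sabach, S., Shtern, S. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.*, **2017**, *27*, 640–660.

[11] Lieder, F. On the convergence rate of the Halpern-iteration. *Optim. Lett.*, **2021**, *15*, 405–418.

[12] Cheval, H., Kohlenbach, U., Leuştean, L. On modified Halpern and Tikhonov–Mann iterations. *J. Optim. Theory Appl.*, **2023**, *197*, 233–251.

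[13] Park, J., Ryu, E. K. Exact optimal accelerated complexity for fixed-point iterations. *Proc. ICML*, **2022**.

[14] Bravo, M., Cominetti, R., Lee, J. Minimax-optimal Halpern iterations for Lipschitz maps. arXiv:2601.15996, **2026**.

[15] Barros, P., Guigues, V., Behling, R., Santos, L.-R. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451, **2026**.

[16] Bravo, M., Cominetti, R., Pavez-Signé, M. Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces. *Math. Program.*, **2019**, *175*, 241–262.

[17] Xu, H.-K. Iterative algorithms for nonlinear operators. *J. London Math. Soc.*, **2002**, *66*, 240–256.

[18] Shamir, O., Zhang, T. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *Proc. ICML*, **2013**.

[19] Harvey, N. J. A., Liaw, C., Plan, Y., Randhawa, S. Tight analyses for non-smooth stochastic gradient descent. *Proc. COLT*, **2019**.

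[20] Bauschke, H. H., Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, **2017**.

[21] Weiss, G. S. A homogeneity improvement approach to the obstacle problem. *Invent. Math.*, **1999**, *138*, 23–50.

[22] Delsarte, P., Goethals, J. M., Seidel, J. J. Spherical codes and designs. *Geom. Dedicata*, **1977**, *6*, 363–388.

[23] Bauschke, H. H., Dao, M. N., Noll, D., Phan, H. M. Proximal point algorithm, Douglas–Rachford algorithm and alternating projections: a case study. *J. Convex Anal.*, **2016**, *23*, 237–261.

[24] Combettes, P. L., Hirstoaga, S. A. Equilibrium programming in Hilbert spaces. *J. Nonlinear Convex Anal.*, **2005**, *6*, 117–136.
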